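# Holographic and Coverage Losses for Point Sets in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The holographic loss for point sets has no spurious local minima in the plane, and it was conjectured to have none in any dimension. We disprove this conjecture and determine the dimensions and cardinalities for which it holds. We then construct a related loss that has no spurious local minima in any dimension $D\ge2$, for sets and multi-sets alike. It is analytic, invariant under rigid motions, and of the same quadratic cost. All its non-optimal stationary points are strict saddles, and gradient descent converges to an exact match from almost every initialization.

## 1 Introduction

A model that predicts a set of points, such as the locations of objects in an image, is trained through a loss that compares its output with a target set. The loss should ignore the order of the points and be cheap to differentiate. It should also create no obstacles of its own: if the predicted points can move freely, local descent should not get stuck at a wrong answer.

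For distinct targets $z_1,\dots,z_N\in\mathbb R^D$ and predictions $x_1,\dots,x_N$, Anonymous (n.d.), cited below as HPSD, proposed the *holographic loss*

$$L^{\rm Hol}(X,Z)=\frac1N\sum_{i=1}^N\prod_{j=1}^N\|z_i-x_j\|^2. \tag{1}$$

Their main result (HPSD, Proposition 2) says that for $D=2$ all its local minima are global. A variant with separate evaluation points covers planar multi-sets. Their proof factors complex polynomials, and they conjecture that the conclusion for Eq. (1) survives in higher dimensions. *Does it, and if not, what should take its place?*

### 1.1 Permutation-Invariant Losses Without Spurious Minima

We represent multi-sets by tuples $X,Z\in(\mathbb R^D)^N$ and call $X$ a *match* if it is a reordering of $Z$. All losses below are nonnegative, are unchanged by reordering either tuple, and vanish exactly at the matches. Derivatives and local minima refer to $X$, with $Z$ fixed.

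**Definition 1 (Benign loss).** *A local minimum is spurious if it is not a match. A loss is benign for $Z$ if it has no spurious local minimum. A stationary point is a strict saddle if its Hessian has a negative eigenvalue.*

### 1.2 Related Work

The Hungarian loss (Stewart et al., 2016) minimizes the squared error over all permutations. It is benign, being a minimum of convex quadratics that each attain zero. However, it is not smooth, and each evaluation solves an assignment problem.

Nie & Zhong (2021) construct polynomial losses without spurious minimizers for the vertices of a simplex and, up to transformations, for other finite sets. Their variable is a single point that may land on any target. Logarajah et al. (2026) obtain benign landscapes for the Gaussian maximum mean discrepancy on the line, with particle weights optimized along with positions.

Panigrahy et al. (2018) analyze the matching of learned to true hidden units through Earnshaw's theorem, which rules out stable electrostatic equilibria. With bounded potentials, they show that some unit is learned and then recover the others one at a time. We also apply a maximum principle to one moving point. Our construction combines this idea with inverse-distance interpolation weights (Shepard, 1968; exponentially damped weights appear in McLain, 1974) and with the multilinear extension of a coverage function (Calinescu et al., 2011).

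Our counterexamples place all predictions at one point. The same collapse is known to solve the max-min polarization problem on balls and spheres for superharmonic kernels (Erdélyi & Saff, 2012; Hardin et al., 2019). There the target is a continuum and the collapsed configuration is globally optimal. We know of no earlier resolution of the conjecture in HPSD.

### 1.3 Scope of This Work

Section 2 shows that Eq. (1) is benign for all targets exactly when $D\le2$ or $N\le3$. If its summands may be weighted, the guarantee fails for every target that does not lie in a plane.

Section 3 introduces the *coverage loss* and states our main positive result, Proposition 4. It provides the planar guarantee of HPSD in every dimension $D\ge2$, including for multi-sets. It also gives strict saddles, which the holographic loss does not guarantee even in the plane. Section 4 deduces global convergence of gradient descent. Proofs not given in the text are in Appendix A.

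## 2 The Holographic Loss Beyond the Plane

HPSD suggest weighting the evaluation points to improve conditioning. We therefore consider, for $w_1,\dots,w_N>0$,

$$L^{\rm Hol}_w(X,Z)=\frac1N\sum_{i=1}^N w_i\prod_{j=1}^N\|z_i-x_j\|^2. \tag{2}$$

**Proposition 1.** *Let the target consist of $N$ distinct points in $\mathbb R^D$.*

*(a) The loss $L_w^{\rm Hol}$ is benign for $Z$ for all positive weights if and only if $Z$ lies in an affine subspace of dimension at most two.*

*(b) The unweighted loss is benign for all $Z$ if and only if $D\le2$ or $N\le3$. In every other case, it has a spurious minimum with positive definite Hessian for a nonempty open set of targets.*

*(c) Let $D\ge3$ and let $z_1,z_2,\dots$ be independent and uniform on the unit sphere. Almost surely, for all large $N$, the unweighted loss with target $(z_1,\dots,z_N)$ has a spurious minimum.*

The smallest example is a regular tetrahedron with all four predictions at its center. One might hope to remove such minima by replacing the squared distance with another analytic function of it. No fixed choice works.

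**Proposition 2.** *Let $D\ge3$ and $N\ge4$. Let $\varphi$ be continuous on $[0,\infty)$, analytic at $0$, zero at $0$, and positive elsewhere. Then $\frac1N\sum_i\prod_j\varphi(\|z_i-x_j\|^2)$ has a spurious minimum for some target of $N$ distinct points.*

We will keep the sum of products, but let each factor depend on the whole target.

## 3 Coverage Loss

### 3.1 Soft Assignments

From now on, the target has distinct points $z_1,\dots,z_n$ with multiplicities $m_i\ge1$, where $\sum_i m_i=N$. Given a bandwidth $\varepsilon>0$ and a kernel $G$, put

$$G_i(x)=G\!\left(\frac{\|x-z_i\|^2}{\varepsilon^2}\right),\qquad W=1+\sum_{i=1}^nG_i,\qquad \kappa_i=\frac{G_i}{W}. \tag{3}$$

We use two kernels: the *damped kernel* $G(t)=e^{-t}/t$, and, for $D\ge3$, the *Newtonian kernel* $G(t)=t^{1-D/2}$.

Both have a pole at zero, which cancels in $\kappa_i$. With $E_l=1/G_l$ and $W_l=1+\sum_{i\ne l}G_i$, we have near $z_l$

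$$\kappa_l=\frac1{1+E_lW_l},\qquad \kappa_i=\frac{E_lG_i}{1+E_lW_l}\quad(i\ne l). \tag{4}$$

Thus $\kappa_i$ extends continuously to $\mathbb R^D$. It equals $1$ at $z_i$, equals $0$ at the other targets, and lies strictly between $0$ and $1$ elsewhere.

### 3.2 Counting Missed Targets

Let each prediction $x_j$ independently select target $i$ with probability $\kappa_i(x_j)$, and no target with the remaining probability. Let $C_i$ be the number of predictions that select $i$. The coverage loss is the scaled expected number of unfilled places,

$$L^{\rm Cov}(X,Z)=\frac{\varepsilon^2}{N}\sum_{i=1}^n\mathbb E\,(m_i-C_i)_+ . \tag{5}$$

No sampling is needed. Writing $[u^k]$ for the coefficient of $u^k$,

$$\mathbb E\,(m_i-C_i)_+=\sum_{k=0}^{m_i-1}(m_i-k)\,[u^k]\prod_{j=1}^N\big(1-\kappa_i(x_j)+\kappa_i(x_j)u\big). \tag{6}$$

For a target without repetitions, the loss is $\frac{\varepsilon^2}{N}\sum_i\prod_j(1-\kappa_i(x_j))$, which has the same shape as Eq. (1).

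**Proposition 3.** *For either kernel, the coverage loss has the following properties.*

- *It is nonnegative and vanishes exactly at the matches.*
- *It is invariant under reordering and under a common isometry of $X$ and $Z$.*
- *It can be computed with $O(N^2D)$ arithmetic operations and kernel evaluations.*
- *It is continuous in $X$. It is real analytic on all of $(\mathbb R^D)^N$ for the damped kernel, and for the Newtonian kernel when $D$ is even.*

### 3.3 Gradients and Stationary Points

Let $C_i^{(j)}$ count the predictions other than $x_j$ that select target $i$. For integers $m$ and $C$ we have $(m-C-1)_+=(m-C)_+-\mathbf 1\{C<m\}$. Hence, as a function of $x_j$ alone,

$$L^{\rm Cov}=\text{const}-\frac{\varepsilon^2}{N}\sum_{i=1}^n\mu_{ij}\,\kappa_i(x_j),\qquad \mu_{ij}=\mathbb P\big(C_i^{(j)}<m_i\big). \tag{7}$$

Each prediction therefore climbs a nonnegative combination of the $\kappa_i$. The coefficient of a target is the probability that the other predictions leave it underfilled.

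For the damped kernel, we choose the bandwidth according to the smallest distance $\delta$ between distinct targets, with $\delta=\infty$ if $n=1$:

$$\varepsilon^2\le\frac{\delta^2}{4T},\qquad T=4D+\log n. \tag{8}$$

This places no restriction on the target. For $n\ge2$, one admissible rule is $\varepsilon^{-2}=4T\sum_{i<k}\|z_i-z_k\|^{-2}$. It makes the loss jointly analytic in the predictions and the distinct target locations.

Call a prediction *surplus* if it lies on no target, or on a target $z_l$ that holds more than $m_l$ predictions. Every $X$ other than a match has a surplus prediction.

**Proposition 4 (Main result).** *Let $D\ge2$, let $Z$ be any multi-set in $\mathbb R^D$, and use the damped kernel with a bandwidth satisfying Eq. (8). For every $X$ and every surplus prediction $x_j$, either $\nabla_{x_j}L^{\rm Cov}\ne0$ or the block $\nabla^2_{x_j}L^{\rm Cov}$ has a negative eigenvalue. In particular, the local minima are exactly the matches, and every other stationary point is a strict saddle.*

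A wrong configuration can thus always be improved by slightly moving a single point. The holographic loss is convex in each prediction separately, so none of its saddles can be escaped in this way. Its saddles also need not be strict: for an equilateral triangle in the plane with all predictions at the center, Eq. (10) below gives a positive semidefinite Hessian.

### 3.4 Behavior Near Minima

The Hessian of Eq. (1) at a match is diagonal, but its entries can have very different sizes (HPSD, Proposition 3). The coverage loss keeps the diagonal structure and removes this imbalance, even when targets are repeated.

**Proposition 5.** *In the setting of Proposition 4, the Hessian at a match is diagonal. The $D$ entries belonging to a prediction at $z_l$ equal $2W_l(z_l)/N$, and*

$$1\le W_l(z_l)\le1+e^{-16D}. \tag{9}$$

### 3.5 Arbitrary Bandwidth

With the Newtonian kernel, the bandwidth need not be adapted to the target.

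**Proposition 6.** *Let $D\ge3$ and use the Newtonian kernel. For every multi-set $Z$ and every $\varepsilon>0$, the coverage loss is benign. Any surplus prediction can be moved by an arbitrarily small amount so that the loss strictly decreases.*

For even $D$, this loss is a rational function of $X$ without real poles. In particular, for bounding boxes ($D=4$) it uses only inverse squared distances. Table 1 compares the losses.

**Table 1: Guarantees valid for all targets. Costs are for fixed $D$.**

| Loss | Cost | Analytic | Multi-sets | Benign | Strict saddles |
|---|---|---|---|---|---|
| Hungarian | $O(N^3)$ | No | Yes | Yes | Not smooth |
| Holographic | $O(N^2)$ | Yes | Planar variant | Iff $D\le2$ or $N\le3$ | No |
| Coverage, Newtonian ($D\ge3$) | $O(N^2)$ | For even $D$ | Yes | Yes | Not claimed |
| Coverage, damped ($D\ge2$) | $O(N^2)$ | Yes | Yes | Yes | Yes |

## 4 Gradient Descent

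A benign loss could still attract gradient descent to a degenerate saddle or let it drift to infinity. For the damped kernel, neither happens.

**Proposition 7.** *In the setting of Proposition 4, there is $\eta_0>0$, depending only on $Z$ and $\varepsilon$, with the following property. For each $0<\eta<\eta_0$ and Lebesgue-almost every $X^0\in(\mathbb R^D)^N$, the iterates*

$$X^{k+1}=X^k-\eta\nabla L^{\rm Cov}(X^k,Z)$$

*converge to a match. The convergence is eventually geometric.*

## 5 Conclusion

The holographic loss loses its guarantee as soon as there are four points in three dimensions. An analytic loss of the same cost recovers it in all dimensions $D\ge2$ and for all multiplicities, together with strict saddles, well-conditioned minima, and almost-everywhere convergence of gradient descent.

These results concern optimization over the predicted coordinates, and we have not tested the loss in network training. Like Eq. (1), it is centered on the target and is not a metric. We do not claim continuity in $Z$ where distinct targets merge. The damped kernel has very small gradients far from the targets, and Proposition 7 gives no bound on the time needed to approach a match.

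## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

T. Erdélyi and E. B. Saff. Riesz polarization inequalities in higher dimensions. arXiv:1206.4729, 2012.

D. P. Hardin, M. Petrache, and E. B. Saff. Unconstrained polarization (Chebyshev) problems: basic properties and Riesz kernel asymptotics. arXiv:1902.08497, 2019.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

D. H. McLain. Drawing contours from arbitrary data points. *The Computer Journal*, 17(4):318–324, 1974.

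J. Nie and S. Zhong. Loss functions for finite sets. arXiv:2112.05927, 2021.

I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In *Innovations in Theoretical Computer Science*, 2017.

R. Panigrahy, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458, version of 2018.

D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. In *Proceedings of the 23rd ACM National Conference*, pp. 517–524, 1968.

R. Stewart, M. Andriluka, and A. Y. Ng. End-to-end people detection in crowded scenes. In *CVPR*, pp. 2325–2333, 2016.

## A Mathematical Details

### A.1 Proof of Proposition 1

We begin with a test for collapsed minima.

**Lemma 1.** *Let $c$ differ from all targets. Put $r_i=\|z_i-c\|$, $u_i=(z_i-c)/r_i$ and $\beta_i=w_ir_i^{2N-2}$. Suppose that*

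$$\sum_i\beta_i(z_i-c)=0\qquad\text{and}\qquad H:=\sum_i\beta_i(I-2u_iu_i^\top)\succ0.$$

*Then $(c,\dots,c)$ is a spurious minimum of $L_w^{\rm Hol}$ with positive definite Hessian.*

*Proof.* At $x=c$, the function $\log\|z_i-x\|^2$ has gradient $-2u_i/r_i$ and Hessian $2(I-2u_iu_i^\top)/r_i^2$. Write each product in Eq. (2) as the exponential of a sum of such logarithms. At $(c,\dots,c)$, the gradient in each $x_j$ is then $-\frac2N\sum_i\beta_i(z_i-c)=0$. The second derivative in the direction $(v_1,\dots,v_N)$ is

$$\frac2N\sum_jv_j^\top Hv_j+\frac4N\sum_i\beta_i\Big(u_i\cdot\sum_jv_j\Big)^2, \tag{10}$$

which is positive for every nonzero direction. The loss is positive because $c$ is not a target. □

*Proof of (a), coplanar targets.* First let $D\ge2$, and let the targets lie in a plane $\Pi$. Suppose $X$ is a local minimum with positive loss. If some $x_j\notin\Pi$, moving it slightly toward $\Pi$ shortens its distance to every target and strictly lowers the loss. So all predictions lie in $\Pi$, which we identify with $\mathbb C$.

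Now the argument of HPSD applies, also with weights. Let $P_X$ and $P_Z$ be the monic polynomials with roots $X$ and $Z$, so that the loss is $\frac1N\sum_iw_i|P_X(z_i)|^2$. The roots of $(1-\lambda)P_X+\lambda P_Z$ have loss $(1-\lambda)^2L_w^{\rm Hol}(X,Z)$. By continuity of roots, they tend to $X$ as $\lambda\downarrow0$ when suitably ordered. This contradicts local minimality.

For $D=1$, embed the line in a plane. Projection onto the line does not increase the loss, so a local minimum on the line is also one in the plane.

*Proof of (a), non-coplanar targets.* Relabel and choose coordinates so that $z_1,z_2,z_3$ affinely span $\Pi=\mathbb C\times\{0\}\subset\mathbb C\times\mathbb R^{D-2}$ and $z_4\notin\Pi$. For $y$ in the triangle $z_1z_2z_3$, let $b_1(y),b_2(y),b_3(y)$ be its barycentric coordinates, and set $b_i=0$ for $i>3$. Let $K$ be the closed triangle with small open discs about its vertices removed. Take the discs so small that $K$ is bounded by three segments and three arcs, and that $b_i>1/2$ on the arc about $z_i$.

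Fix a probability vector $p$ with positive entries and $\sum_ip_iz_i\notin\Pi$. For $y\in K$ and small $\tau>0$, define

$$\beta_i=(1-\tau)b_i(y)+\tau p_i>0,\qquad c=\sum_i\beta_iz_i.$$

Then $\sum_i\beta_i=1$ and $\sum_i\beta_i(z_i-c)=0$. The distance from $c$ to $\Pi$ is a fixed positive multiple of $\tau$, so $c$ is not a target when $\tau$ is small. Write $u_i=(a_i,\nu_i)\in\mathbb C\times\mathbb R^{D-2}$, and consider the continuous map

$$S_\tau:K\to\mathbb C,\qquad S_\tau(y)=\sum_i\beta_ia_i^2.$$

As $\tau\to0$, it converges uniformly to $S_0=\sum_{i\le3}b_ie_i^2$, where $e_i(y)=(z_i-y)/|z_i-y|$.

We compute the winding number of $S_0$ along $\partial K$, traversed counterclockwise. On the side joining $z_i$ and $z_k$, we have $S_0=e_i^2=e_k^2$, a constant of modulus one. On the arc about $z_i$, we have $|S_0-e_i^2|\le2(1-b_i)<1$, and the two functions agree at the endpoints. So the argument of $S_0$ changes there by the same amount as that of $e_i^2$, namely by minus twice the interior angle at $z_i$. The total change is $-2\pi$. Hence, for small $\tau$, the map $S_\tau$ also has winding number $-1$ and vanishes at some $y\in K$.

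Fix such a $y$. The equation $\sum_i\beta_ia_i^2=0$ says that the planar $2\times2$ block of $H$ has no traceless part. That block is therefore $gI_2$, where

$$g=1-\sum_i\beta_i|a_i|^2=\sum_i\beta_i\|\nu_i\|^2\ge\tau p_4\|\nu_4\|^2\ge c_0\tau.$$

Here $c_0>0$ is independent of $y$ and of small $\tau$.

Uniformly on $K$, we have $\|\nu_i\|=O(\tau)$ for $i\le3$ and $\beta_i\le\tau$ for $i>3$. Thus $\sum_i\beta_i\|\nu_i\|=O(\tau)$. It follows that the off-diagonal block of $H$ is $O(\tau)$ and that the normal block is $I-O(\tau)$. The Schur complement $gI_2-O(\tau^2)$ is positive definite for small $\tau$, so $H\succ0$. Lemma 1 applies with $w_i=\beta_i/r_i^{2N-2}$. □

*Proof of (b).* If $D\le2$ or $N\le3$, part (a) applies. Otherwise, let $h=1/(N-1)$ and take the following unit vectors in $\mathbb R^3\subset\mathbb R^D$:

$$z_k=\Big(\sqrt{1-h^2}\cos(2\pi kh),\ \sqrt{1-h^2}\sin(2\pi kh),\ -h\Big)\quad(1\le k<N),\qquad z_N=(0,0,1). \tag{11}$$

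They sum to zero. Since $N-1\ge3$, we have $\sum_iz_iz_i^\top=\operatorname{diag}(a,a,b,0,\dots,0)$ with $b=N/(N-1)$ and $2a+b=N$. For $c=0$ and unit weights,

$$H=\operatorname{diag}\Big(\frac N{N-1},\ \frac N{N-1},\ \frac{N(N-3)}{N-1},\ N,\dots,N\Big)\succ0.$$

Lemma 1 gives a nondegenerate spurious minimum. By the implicit function theorem, it persists for all nearby targets. □

*Proof of (c).* On the closed unit ball, put $f_N(y)=\frac1N\sum_{i\le N}\|z_i-y/N\|^{2N}$. We have $\|z-y/N\|^{2N}\to e^{-2z\cdot y}$ uniformly for $\|z\|=1$ and $\|y\|\le1$. By the strong law of large numbers and equicontinuity, $f_N$ almost surely converges uniformly to $f(y)=\mathbb E\,e^{-2z\cdot y}$.

Jensen's inequality gives $f(y)>1=f(0)$ for $y\ne0$. So minimizers $y_N$ of $f_N$ tend to zero and are eventually interior. For $c=y_N/N$, the equation $\nabla f_N(y_N)=0$ is the first condition of Lemma 1. Moreover, $\beta_i\to1$ and $u_i-z_i\to0$ uniformly in $i\le N$. Therefore $H/N\to(1-2/D)I\succ0$ almost surely. □

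### A.2 Proof of Proposition 2

*Proof.* Write $\varphi(t)=at^k+O(t^{k+1})$ with $a>0$ and an integer $k\ge1$. Denote the loss by $L_\varphi$, and let $Z$ be the target in Eq. (11). As $s\downarrow0$, locally uniformly in $X$,

$$a^{-N}s^{-2kN}L_\varphi(sX,sZ)\longrightarrow F(X):=\frac1N\sum_i\prod_j\|z_i-x_j\|^{2k}.$$

Jensen's inequality gives $F(X)\ge L^{\rm Hol}(X,Z)^k$, and both sides equal $1$ at $X=0$. Hence $0$ is a strict local minimum of $F$.

Choose a small closed ball about $0$ in which no prediction meets a target and on whose boundary $F>1$. For small $s$, the minimum of $X\mapsto L_\varphi(sX,sZ)$ over this ball is positive and is attained in the interior. This gives a spurious minimum for the target $sZ$. □

### A.3 Proof of Proposition 3

*Proof.* The smallest value that $C_i$ takes with positive probability is the number of $j$ with $\kappa_i(x_j)=1$. This is the number of predictions at $z_i$. So the loss vanishes exactly when each $z_i$ holds at least $m_i$ predictions. As $\sum_im_i=N$, this means that $X$ is a match.

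The invariances follow from the definition. All values $\kappa_i(x_j)$ take $O(NnD)$ operations. Multiplying the factors in Eq. (6) modulo $u^{m_i}$ takes $O(Nm_i)$ operations, which sum to $O(N^2)$.

Finally, the loss is a polynomial in the $\kappa_i(x_j)$, and the $\kappa_i$ are analytic away from the targets. By Eq. (4), they are continuous or analytic at $z_l$ whenever $E_l$ is. With $t=\|x-z_l\|^2/\varepsilon^2$, we have $E_l=te^t$ for the damped kernel and $E_l=t^{D/2-1}$ for the Newtonian kernel. □

### A.4 Proof of Proposition 4

For $\mu\in[0,\infty)^n$, write $V_\mu=\sum_i\mu_i\kappa_i$. The main step is a maximum principle for these functions.

**Lemma 2.** *In the setting of Proposition 4, let $\mu\in[0,\infty)^n$ be nonzero. If $\nabla V_\mu(x)=0$ and $\nabla^2V_\mu(x)\preceq0$, then $x=z_l$ for some $l$ with $\mu_l>0$.*

*Proof.* Rescale space so that $\varepsilon=1$. If $x=z_l$ and $\mu_l=0$, Eq. (4) gives

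$$V_\mu(z_l+h)=\|h\|^2\sum_{i\ne l}\mu_iG_i(z_l)+O(\|h\|^3).$$

The Hessian is then positive definite, contrary to the assumption. It remains to rule out that $x$ is not a target.

In that case $V_\mu(x)>0$, and we scale $\mu$ so that $V_\mu(x)=1$. Put $\gamma_i=\mu_i-1\ge-1$, so that $W(V_\mu-1)=\sum_i\gamma_iG_i-1$. Since $V_\mu-1$ and its gradient vanish at $x$, we have at that point

$$\sum_i\gamma_iG_i=1,\qquad \sum_i\gamma_i\nabla^2G_i=W\nabla^2V_\mu\preceq0. \tag{12}$$

Let $t_i=\|x-z_i\|^2$ and $\alpha_i=2+2/t_i$. The kernel satisfies $G'=-(1+1/t)G$ and $G''=(1+2/t+2/t^2)G$. Hence $\nabla^2G_i$ has the eigenvalues

$$(4t_i+3\alpha_i)G_i\quad\text{along }x-z_i,\qquad -\alpha_iG_i\quad\text{on the orthogonal complement}. \tag{13}$$

Both occur, because $D\ge2$. The trace is $(4t_i+(4-D)\alpha_i)G_i$.

Let $z_l$ be a target nearest to $x$. For $i\ne l$ we have $\|x-z_i\|\ge\delta/2$, so $t_i\ge T\ge8$ and $\alpha_i\le3$. Split these distant terms by sign:

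$$A=\sum_{i\ne l,\ \gamma_i>0}\gamma_iG_i,\qquad B=\sum_{i\ne l,\ \gamma_i<0}|\gamma_i|G_i.$$

The coefficients in $B$ are at most one. Also, $(4t_i+3\alpha_i)G_i=(4+3\alpha_i/t_i)e^{-t_i}\le6e^{-T}$ for $i\neq l$. With $q=6ne^{-T}=6e^{-4D}<1/2$, Eq. (13) gives, at $x$,

$$\nabla^2A\succeq-3A\,I,\qquad \operatorname{tr}\nabla^2A\ge(4T-3D)A,\qquad \nabla^2B\preceq qI. \tag{14}$$

Set $s=\gamma_lG_l(x)$. Eq. (12) now yields

$$s+A\ge1,\qquad \gamma_l\nabla^2G_l+\nabla^2A\preceq qI. \tag{15}$$

In particular, $\gamma_l\nabla^2G_l\preceq(3A+q)I$. By Eq. (13), the largest eigenvalue of $\gamma_l\nabla^2G_l$ is at least $\alpha_l|s|$, whatever the sign of $s$. Therefore

$$2|s|\le\alpha_l|s|\le3A+q. \tag{16}$$

Taking traces in Eq. (15) gives

$$4t_ls+(4-D)\alpha_ls+(4T-3D)A\le Dq.$$

Here $t_ls=\gamma_le^{-t_l}\ge-1$ and $|4-D|\le D$. Using Eq. (16), we obtain

$$(4T-6D)A\le4+2Dq\le2D(1+q).$$

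Since $T\ge4D$, it follows that $A\le(1+q)/5$. Eqs. (15) and (16) then give

$$1\le s+A\le\frac{5A+q}{2}\le\frac12+q<1,$$

a contradiction. □

*Proof of Proposition 4.* Let $x_j$ be surplus, and let $\mu=(\mu_{ij})_i$ be as in Eq. (7). We have $\mu_i>0$ exactly when fewer than $m_i$ of the other predictions lie at $z_i$. Since $X$ is not a match, some target is underfilled. If $x_j$ lies on a target $z_l$, then at least $m_l$ other predictions lie there too. Thus

$$\mu\ne0,\qquad\text{and}\qquad \mu_l=0\ \text{ if }x_j=z_l. \tag{17}$$

By Lemma 2, either $\nabla V_\mu(x_j)\ne0$ or $\nabla^2V_\mu(x_j)$ has a positive eigenvalue. Eq. (7) turns this into the stated alternative. A negative direction of a diagonal block is also a negative direction of the full Hessian, which proves the last sentence. □

### A.5 Proof of Proposition 5

*Proof.* Perturb a match to $x_j=z_{l(j)}+h_j$. By Eq. (4), every $\kappa_i(x_j)$ changes by $O(\|h_j\|^2)$. The loss is a polynomial in these values, with partial derivatives $-\varepsilon^2\mu_{ij}/N$. At the match all selections are deterministic, so $\mu_{ij}$ is $1$ for $i=l(j)$ and $0$ otherwise. Consequently,

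$$L^{\rm Cov}=\frac{\varepsilon^2}{N}\sum_j\big(1-\kappa_{l(j)}(x_j)\big)+O(\|h\|^4)=\frac1N\sum_jW_{l(j)}(z_{l(j)})\,\|h_j\|^2+O(\|h\|^3).$$

This gives the Hessian. By Eq. (8), $0\le W_l(z_l)-1\le nG(4T)\le ne^{-4T}\le e^{-16D}$. □

### A.6 Proof of Proposition 6

*Proof.* Eqs. (7) and (17) hold for both kernels. It suffices to show that a surplus prediction $x_j$ is not a local maximum of the corresponding $V_\mu$.

If $x_j$ is a target, then $V_\mu(x_j)=0$, whereas $V_\mu>0$ away from the targets. Otherwise, let $a=V_\mu(x_j)>0$. The function

$$f=W(V_\mu-a)=\sum_i(\mu_i-a)G_i-a$$

is harmonic on the connected set $\mathbb R^D\setminus\{z_1,\dots,z_n\}$. If $x_j$ were a local maximum of $V_\mu$, then $f$ would have a local maximum of value zero there. The maximum principle and analyticity would force $f\equiv0$. But $f\to-a$ at infinity. □

### A.7 Proof of Proposition 7

We use two published results.

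1. Let $F:\mathbb R^M\to\mathbb R$ be real analytic and $\sigma>0$. Suppose a bounded sequence satisfies $F(y_k)-F(y_{k+1})\ge\sigma\|\nabla F(y_k)\|\,\|y_{k+1}-y_k\|$, and that $F(y_{k+1})=F(y_k)$ implies $y_{k+1}=y_k$. Then the sequence converges (Absil et al., 2005).
2. Let $F\in C^2(\mathbb R^M)$ satisfy $\|\nabla^2F\|\le\Lambda$, and let $0<\eta<1/\Lambda$. The initial points from which gradient descent with step $\eta$ converges to a strict saddle form a Lebesgue null set. The stationary points need not be isolated (Panageas & Piliouras, 2017).

*Proof of Proposition 7.* Rescale so that $\varepsilon=1$. Because of the factor $\varepsilon^2$ in Eq. (5), this leaves the step size unchanged. The $\kappa_i$ are smooth, and they decay at infinity together with their first two derivatives. Hence $\|\nabla^2L^{\rm Cov}\|\le\Lambda$ everywhere for some $\Lambda>0$. Set $\eta_0=\min(1/2,1/\Lambda)$.

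We first show that the iterates are bounded. By Eq. (7), each prediction is updated by $x\mapsto x+(\eta/N)\nabla V(x)$, where $V=V_\mu$ for some $\mu\in[0,1]^n$. In particular, $0\le V\le1$. From $WV=\sum_i\mu_iG_i$ we get, away from the targets,

$$W\nabla V=\sum_i(\mu_i-V)\nabla G_i,\qquad \sum_i(\mu_i-V)G_i=V,\qquad \sum_i|\mu_i-V|G_i\le2WV.$$

As $\|x\|\to\infty$, we have $W\to1$ and $\nabla G_i=-\alpha_iG_i\,(x-z_i)=-G_i\,(2x+O(1))$. So there are constants $C$ and $R\ge C/2$, independent of $\mu$, such that for $\|x\|\ge R$,

$$\nabla V(x)=-\frac VW(2x+e)\qquad\text{with }\|e\|\le C.$$

For such $x$, put $\theta=\eta V/(NW)\in[0,1/2]$. The updated point has norm at most $(1-2\theta)\|x\|+\theta C\le\|x\|$. For $\|x\|\le R$, the step length is bounded uniformly in $\mu$. Thus every sequence of iterates is bounded.

Since $\eta<1/\Lambda$, each step lowers the loss by at least $\frac\eta2\|\nabla L^{\rm Cov}\|^2$. The first cited result applies with $\sigma=1/2$, so the iterates converge. Their limit is a fixed point of the iteration and hence stationary. By Proposition 4 it is a match or a strict saddle, and the second cited result excludes strict saddles for almost every $X^0$.

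At a match, Proposition 5 and $\eta<1/\Lambda$ give $\|I-\eta\nabla^2L^{\rm Cov}\|<1$. The iteration is therefore a contraction nearby, and the convergence is eventually geometric. □
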